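\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Str}{S_{\mathrm{tr}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Submodular Meta-Learning Beyond $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In submodular meta-learning, $m$ monotone submodular tasks on $n$ items share $l$ items, and each task adds $k-l$ items of its own. Adibi, Mokhtari and Hassani, who introduced the problem, gave a deterministic $0.53$-approximation and a randomized algorithm whose ratio tends to $1-1/e$ when both budgets grow. General matroid algorithms give $1-1/e$ with randomization, and $1-1/e-\varepsilon$ deterministically at a cost exponential in $1/\varepsilon$. We give a deterministic algorithm that makes $O(kmn)$ queries, like the original methods, and whose ratio is strictly above $1-1/e$ for all $k$, $l$ and $m$. With $O(kmn^2)$ queries the ratio exceeds $1-(1-1/k)^k$. Both guarantees extend to unseen tasks, up to sampling error, through a test-time rule with $2(k-l)n$ queries. We then characterize, for every pair of budgets, the best ratio attainable with subquadratically many queries in $n$. This threshold equals $1-1/e+\Theta(1/k)$ uniformly in $l$, and linear programming computes it to any accuracy. A randomized algorithm comes within $\varepsilon$ of it with $\mathrm{poly}(k/\varepsilon)\,mn\log n$ queries, while exceeding it takes $\Omega(n^2)$ queries.
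\end{abstract}

\section{Introduction}

Meta-learning moves work from the moment a task arrives to an earlier training phase. For continuous models, a standard way to do this is to learn a starting point from which a few gradient steps suffice \cite{maml}. Adibi, Mokhtari and Hassani \cite{amh} proposed a discrete counterpart, in which the starting point is a set and adaptation means adding a few elements. A recommender that shows $k$ items, for example, may fix $l$ of them in advance and compute only the other $k-l$ for each arriving user.

The training problem couples one shared set with $m$ task-specific sets, so a greedy method must decide which to extend next. The deterministic algorithm of \cite{amh} tries the two extreme orders and is $0.53$-optimal. Their randomized algorithm interleaves the two kinds of update and has expected ratio
\begin{equation}\label{eq:old}
1-b-\exp\Bigl(-1+3\sqrt{b\log(1/b)}\Bigr),\qquad b=1/\min\{l,k-l\}.
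\end{equation}
Both use $O(kmn)$ queries. The bound \eqref{eq:old} is vacuous when only a few items are personalized, which is the case where the test phase is cheapest. For a single task, in contrast, $k$ greedy passes always give more than $1-1/e$ \cite{nwf}. We show that $O(k)$ passes do so for any number of tasks and any split of the budget, and we determine how far above $1-1/e$ one can go.

\medskip\noindent\textbf{Contributions.} Write $r=k-l$ and $N=k-\gcd(k,l)$.
\begin{itemize}
\item We give a deterministic algorithm with $O(kmn)$ queries and ratio $1-\bigl(\frac{2N-1}{2N+1}\bigr)^N>1-1/e$. It has no accuracy parameter. A variant with $O(kmn^2)$ queries has ratio $1-(1-1/N)^N$ (Theorem~\ref{thm:det}). Both yield a fast test-time rule that inherits the guarantee (Corollary~\ref{cor:test}).
\item We define a number $\rho(l,r)$ and prove that it is the approximation threshold for algorithms with $o(n^2)$ queries. A randomized algorithm achieves $\rho(l,r)-\varepsilon$ with $O((k/\varepsilon)^6mn\log n)$ queries (Theorem~\ref{thm:rand}), and $\rho(l,r)+\varepsilon$ requires $\Omega(n^2)$ queries (Theorem~\ref{thm:hard}).
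\item We show that $1-1/e+1/(1000k)\le\rho(l,r)\le 1-(1-1/k)^k$, and that the second inequality can be strict (Proposition~\ref{prop:rho}).
\end{itemize}

\subsection{Related work}

\noindent\textbf{Discrete Meta-Learning.} The closest work is \cite{amh}. We take from it the model and the idea of keeping the better of two update orders. That comparison is made there once, between two complete runs. We make it in every step of a fractional process. Tang and Yuan \cite{ty} study an adaptive version with random item states and obtain ratio $1/2$ in the monotone case.

\medskip\noindent\textbf{Submodular Maximization.} If every item is given one shared copy and $m$ task-specific copies, the training problem becomes monotone submodular maximization over a partition matroid of rank $l+mr$. The strongest earlier guarantees we know come from this reduction, and they improve on those of \cite{amh}. Continuous greedy \cite{ccpv} and non-oblivious local search \cite{fw} give $1-1/e$ in randomized polynomial time. A Poisson process gives $1-1/e-\varepsilon$ with $\tilde O(mn/\varepsilon^2)$ evaluations of the reduced objective \cite{poisson}. Buchbinder and Feldman \cite{bf} obtained $1-1/e-\varepsilon$ deterministically, and Terao \cite{terao} lowered the number of evaluations to $\tilde O(mn\,2^{O(1/\varepsilon)})$. For fixed $\varepsilon$ and large $k$, these nearly linear methods make fewer evaluations than ours, but their ratios stay below $1-1/e$. To our knowledge, no deterministic polynomial-time algorithm was known to reach $1-1/e$ for this problem, and no algorithm was known to exceed it for all budgets by a margin independent of $m$.

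Our deterministic methods fill the budgets at proportional rates. This idea appears in continuous greedy, in the randomized method of \cite{amh}, and in a greedy method for partition matroids with large capacities \cite[Appendix A]{szz}. Rounding during the run is also central to \cite{poisson}. The new ingredient is a step whose discretization error has a favorable sign.

Our lower bound hides an optimal solution in the manner of Nemhauser and Wolsey \cite{nw} and Vondr\'ak \cite{vondrak}. Chen et al.\ \cite{chen} recently found the polynomial-time threshold for non-monotone objectives. They describe hard instances by linear programs, repair approximate balance conditions, and turn dual multipliers into ascent directions. Theorem~\ref{thm:rand} has the same primal--dual outline. Our programs are discrete, depend on the budgets, and describe the boundary between nearly linear and quadratic query complexity.

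\section{Problem Statement: Discrete Meta-Learning}

\noindent\textbf{Setup.} Let $l,r\ge1$, let $k=l+r$, and let $V$ be a set of $n\ge k$ items. The training tasks are monotone submodular functions $f_1,\dots,f_m:2^V\to\mathbb{R}_+$. A \emph{query} evaluates one $f_i$ on one set. The training problem of \cite{amh} is
\begin{equation}\label{eq:problem}
\OPT=\max_{|\Str|\le l}\ \sum_{i=1}^m\ \max_{|S_i|\le r} f_i(\Str\cup S_i).
\end{equation}
We assume $\OPT>0$ and fix an optimal solution $\Str^*,\{S_i^*\}_{i=1}^m$ that uses all budgets in full.

\medskip\noindent\textbf{Training and test tasks.} When the training tasks are independent samples from a distribution $\mathcal P$, the benchmark for a new task is
\[
\OPT_{\mathcal P}=\max_{|\Str|\le l}\ \E_{f\sim\mathcal P}\Bigl[\max_{|S|\le r}f(\Str\cup S)\Bigr].
\]
Only Corollary~\ref{cor:test} uses this sampling assumption.

\medskip\noindent\textbf{Items and columns.} A \emph{column} is a map $q:\{1,\dots,m\}\to V$, which gives one item to each task. For a set $U$ of items and columns, put
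\[
U[i]=(U\cap V)\cup\{q(i): q\text{ is a column in }U\},\qquad F(U)=\sum_{i=1}^m f_i(U[i]).
\]
Write $F(W\mid U)=F(U\cup W)-F(U)$, omitting braces for singletons, and likewise for $f_i$. Since $(U\cup W)[i]=U[i]\cup W[i]$, the gain $F(W\mid U)$ is nonnegative and nonincreasing in $U$. So $F$ is monotone and submodular, and \eqref{eq:problem} asks for at most $l$ items and at most $r$ columns that maximize $F$. We write the optimum as $O_1\cup O_2$, where $O_1=\Str^*$ and $O_2$ consists of $r$ columns that list the sets $S_i^*$.

\section{Algorithms for Discrete Submodular Meta-Learning}

We first describe two deterministic methods, which share an outer loop and differ in their update step. We then give a randomized method and a matching lower bound.

\subsection{Deterministic Algorithms}

The \emph{state} consists of a committed set $U$, a pending item $p$ with weight $\alpha\in[0,1]$, and a pending column $q$ with weight $\beta\in[0,1]$. Let $p^\alpha$ be $\{p\}$ with probability $\alpha$ and empty otherwise. Define $q^\beta$ in the same way, independently. The value of the state is
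\[
\Phi(p,\alpha;q,\beta)=\E\,F(U\cup p^\alpha\cup q^\beta),
\]
and its \emph{gap} is $\OPT-\Phi$. The expectation has four terms, so it can be computed exactly. Define
\[
X(q,\beta)=\max_{v\in V}\E\,F(v\mid U\cup q^\beta),\qquad
Y(p,\alpha)=\max_{\text{columns }q'}\E\,F(q'\mid U\cup p^\alpha).
\]
We call the maximizers the \emph{best item} for $(q,\beta)$ and the \emph{best column} for $(p,\alpha)$. The second maximization splits into one choice per task, so each takes $O(mn)$ queries. Ties between items are broken by a fixed order on $V$.

A step of length $\delta$ raises the weights to $\alpha'=\alpha+l\delta$ and $\beta'=\beta+r\delta$, and it may replace $p$ and $q$. Algorithm~\ref{alg:trap} tries both orders of doing so. Algorithm~\ref{alg:look} optimizes the pair jointly. Algorithm~\ref{alg:main} takes each step as long as possible and commits a pending object when its weight reaches one.

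\begin{algorithm}[ht]
\caption{\texttt{Trapezoid step}}\label{alg:trap}
\begin{algorithmic}[1]
\State $p_1\gets$ best item for $(q,\beta)$; \quad $q_2\gets$ best column for $(p_1,\alpha')$
\State $q_1\gets$ best column for $(p,\alpha)$; \quad $p_2\gets$ best item for $(q_1,\beta')$
\State Return whichever of $(p_1,q_2)$ and $(p_2,q_1)$ has the larger value $\Phi(\cdot,\alpha';\cdot,\beta')$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{Look-ahead step}}\label{alg:look}
\begin{algorithmic}[1]
\State For every $v\in V$, let $q_v$ be the best column for $(v,\alpha')$
\State Return a pair $(v,q_v)$ that maximizes $\Phi(v,\alpha';q_v,\beta')$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{Fractional Meta-Greedy}}\label{alg:main}
\begin{algorithmic}[1]
\State Let $0=t_0<\dots<t_N=1$ list the points of $\{a/l:0\le a\le l\}\cup\{b/r:0\le b\le r\}$
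\State $U\gets\emptyset$; \ $\alpha,\beta\gets0$; \ choose $p$ and $q$ arbitrarily
\For{$j=1,\dots,N$}
\State $\delta\gets t_j-t_{j-1}$; \ $\alpha'\gets\alpha+l\delta$; \ $\beta'\gets\beta+r\delta$
\State Update $(p,q)$ by Algorithm~\ref{alg:trap} (or by Algorithm~\ref{alg:look}); \ $(\alpha,\beta)\gets(\alpha',\beta')$
\State \textbf{if} $\alpha=1$ \textbf{then} add $p$ to $U$ and set $\alpha\gets0$
\State \textbf{if} $\beta=1$ \textbf{then} add $q$ to $U$ and set $\beta\gets0$
\EndFor
\State Return $\Str=U\cap V$ and $S_i=\{q(i):q\text{ is a column in }U\}$ for $i=1,\dots,m$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Theoretical guarantees.} In the next two propositions, $\delta>0$ is such that $\alpha',\beta'\le1$, and $G$ and $G'$ are the gaps before and after the step. All proofs are in the supplementary material.

\begin{proposition}\label{prop:trap}
Algorithm~\ref{alg:trap} uses at most $m(5n+1)$ queries and satisfies $G-G'\ge\frac\delta2(G+G')$. Equivalently, $G'\le\frac{2-\delta}{2+\delta}\,G$.
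\end{proposition}

The two first moves of Algorithm~\ref{alg:trap} together pay for the old gap, and the two second moves together pay for the new one. The result is the trapezoid rule for the equation $\dot G=-G$ behind continuous greedy. Because $\frac{2-\delta}{2+\delta}<e^{-\delta}$, the steps need not be short.

\begin{proposition}\label{prop:look}
Algorithm~\ref{alg:look} uses $O(mn^2)$ queries and satisfies $G'\le(1-\delta)G$.
\end{proposition}

Multiplying these factors over the $N=k-\gcd(k,l)$ steps gives our main result.

\begin{theorem}\label{thm:det}
For all $l,r,m\ge1$, Algorithm~\ref{alg:main} returns a feasible solution of \eqref{eq:problem} with $\sum_{i}f_i(\Str\cup S_i)\ge\kappa\cdot\OPT$, where $\kappa$ is as follows.
\begin{enumerate}
\item[(a)] With trapezoid steps it makes at most $km(5n+1)$ queries, and
\[
\kappa=1-\Bigl(\frac{2N-1}{2N+1}\Bigr)^N\ge1-\exp\Bigl(-1-\frac1{12N^2}\Bigr)>1-\frac1e.
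\]
\item[(b)] With look-ahead steps it makes $O(kmn^2)$ queries, and
\[
\kappa=1-\Bigl(1-\frac1N\Bigr)^N>1-\Bigl(1-\frac1k\Bigr)^k.
\]
\end{enumerate}
\end{theorem}

For $m=1$, Problem~\eqref{eq:problem} is maximization under a cardinality constraint. There, for fixed integers $0\le c<k$, no deterministic algorithm with $O(n^{c+1})$ queries guarantees more than $1-\frac{k-c}{k}\bigl(1-\frac1{k-c}\bigr)^{k-c}$ \cite{nw}. Hence the constant $1-1/e$ cannot be raised, and the margin of order $1/k$ in part (b) is optimal up to a constant factor for any fixed polynomial number of queries.

The columns chosen in training can be recomputed for a new task. Consider the step that commits the $b$-th column. Let $W_b$ be the set of items committed in earlier steps, and let $(\bar p_b,\bar\alpha_b)$ be the pair for which this column was chosen as the best one. Given a task $f$, the \emph{replay rule} picks $v_1,\dots,v_r$ in turn, where $v_b$ maximizes
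\begin{equation}\label{eq:replay}
(1-\bar\alpha_b)\,f\bigl(W_b\cup\{v_1,\dots,v_{b-1},v\}\bigr)+\bar\alpha_b\,f\bigl(W_b\cup\{v_1,\dots,v_{b-1},v,\bar p_b\}\bigr)
\end{equation}
over $v\in V$. It outputs $\pi(f)=\Str\cup\{v_1,\dots,v_r\}$ after at most $2rn$ queries.

\begin{corollary}\label{cor:test}
Let the training tasks be independent samples from $\mathcal P$, with values in $[0,1]$, and let $\kappa$ be as in Theorem~\ref{thm:det}. For $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\E_{f\sim\mathcal P}\,f(\pi(f))\ge\kappa\cdot\OPT_{\mathcal P}-\sqrt{\frac{2k\ln(2n)+2\ln(2/\gamma)}{m}}.
\]
\end{corollary}

\subsection{Randomized Algorithm}

We now look for the exact ratio that can be reached without examining pairs of items. It is described by functions of four counts: $a$ ordinary items, $b$ ordinary columns, $c$ optimal items and $d$ optimal columns. Let $\Omega=\Z_{\ge0}^2\times\{0,\dots,l\}\times\{0,\dots,r\}$. Call a function on a subset of $\Omega$ \emph{admissible} if it is nonnegative, its first differences are nonnegative, and its second differences, both pure and mixed, are nonpositive wherever they are defined. Set
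\begin{gather*}
I^1_{ab}(\psi)=\psi(a,b,1,0)-\psi(a+1,b,0,0),\qquad I^2_{ab}(\psi)=\psi(a,b,0,1)-\psi(a,b+1,0,0),\\
\val(\psi)=\max_{0\le b\le r}\psi(k-b,b,0,0).
\end{gather*}
When the \emph{imbalances} $I^1$ and $I^2$ vanish, a lone optimal element looks like an ordinary one. The maximum in $\val$ accounts for the option of spending task-specific budget on common items.

\begin{defi}
A \emph{profile} is an admissible $\psi:\Omega\to[0,1]$ whose imbalances all vanish, such that $\psi(0,0,l,r)=1$ and $\psi=1$ outside a finite set. Let $\rho(l,r)$ be the infimum of $\val(\psi)$ over all profiles.
\end{defi}

\begin{proposition}\label{prop:rho}
For all $l,r\ge1$,
\[
1-\frac1e+\frac1{1000k}\le\rho(l,r)\le1-\Bigl(1-\frac1k\Bigr)^k.
\]
Moreover, $\rho(1,1)\le5/7<3/4$.
\end{proposition}

The algorithm uses a finite version of this definition. For $\varepsilon\in(0,1)$, put
\[
D=1+\lceil2k/\varepsilon\rceil,\qquad\Lambda=4kD,\qquad T=\lceil32\Lambda^2\varepsilon^{-2}\ln n\rceil.
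\]
Let $\Omega_D$ be the part of $\Omega$ with $a+b+c+d\le D$. Let $\mathcal C_D$ be the polytope of admissible $\psi:\Omega_D\to[0,D+1]$ with $\psi(0,0,l,r)=1$. In Section~\ref{sec:rand} we show that a linear program of size $\mathrm{poly}(D)$, which does not depend on the tasks, yields real weights $\lambda=(\lambda^1_{ab},\lambda^2_{ab})_{a+b<D}$ with $\|\lambda\|_1\le\Lambda$ and
\begin{equation}\label{eq:cert}
\val(\psi)+\sum_{a+b<D}\bigl(\lambda^1_{ab}I^1_{ab}(\psi)+\lambda^2_{ab}I^2_{ab}(\psi)\bigr)\ge\rho(l,r)-\frac\varepsilon2\qquad\text{for all }\psi\in\mathcal C_D.
\end{equation}

Algorithm~\ref{alg:rand} makes the sum in \eqref{eq:cert} small by online learning. A \emph{Hedge learner with range $B$} receives payoff vectors $u^1,\dots,u^T\in[-B,B]^V$. In round $t$ it plays the distribution $\mu^t(v)\propto\exp\bigl(B^{-1}\sqrt{2\ln n/T}\,\sum_{s<t}u^s(v)\bigr)$, or the uniform one if $B=0$. For every payoff sequence and every $o\in V$, it satisfies \cite[Theorem 2.2]{cbl}
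\begin{equation}\label{eq:hedge}
\sum_{t=1}^T\bigl(u^t(o)-\langle\mu^t,u^t\rangle\bigr)\le B\sqrt{2T\ln n}.
\end{equation}

\begin{algorithm}[ht]
\caption{\texttt{Randomized Meta-Hedge}}\label{alg:rand}
\begin{algorithmic}[1]
\State Compute $M_i=\max_vf_i(v\mid\emptyset)$ for each $i$, and $M=\sum_iM_i$
\State Start a shared learner $\mu_0$ with range $\Lambda M$, and a learner $\mu_i$ with range $\Lambda M_i$ for each task $i$
\For{$t=1,\dots,T$}
\State Draw $p_1,\dots,p_D\sim\mu_0^t$ and, for each $i$, $q_{i,1},\dots,q_{i,D}\sim\mu_i^t$, all independently
\State Let $R_i^t(a,b)=\{p_1,\dots,p_a\}\cup\{q_{i,1},\dots,q_{i,b}\}$
\State Give the shared learner the payoffs $u_0^t(v)=\sum_{a+b<D}\lambda^1_{ab}\sum_if_i(v\mid R_i^t(a,b))$
\State Give learner $i$ the payoffs $u_i^t(v)=\sum_{a+b<D}\lambda^2_{ab}\,f_i(v\mid R_i^t(a,b))$
\State For $b=0,\dots,r$, record $\Str=\{p_1,\dots,p_l\}$, $S_i=\{p_{l+1},\dots,p_{k-b}\}\cup\{q_{i,1},\dots,q_{i,b}\}$
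\EndFor
\State Return the recorded solution of largest value
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rand}
Algorithm~\ref{alg:rand} makes $O((k/\varepsilon)^6mn\log n)$ queries and returns a feasible solution with
\[
\E\Bigl[\sum_{i=1}^mf_i(\Str\cup S_i)\Bigr]\ge(\rho(l,r)-\varepsilon)\,\OPT.
\]
\end{theorem}

In particular, $\varepsilon=1/(2000k)$ gives ratio $1-1/e+1/(2000k)$ with $\mathrm{poly}(k)\,mn\log n$ queries. The next theorem shows that $\rho(l,r)$ cannot be replaced by a larger number.

\begin{theorem}\label{thm:hard}
Fix $l,r\ge1$, $\varepsilon>0$ and $m\ge2l/\varepsilon$. There is $c_0>0$ such that the following holds for all large $n$. For every randomized algorithm that makes at most $c_0n^2$ queries, there is an instance of \eqref{eq:problem} on which its expected value is less than $(\rho(l,r)+\varepsilon)\OPT$.
\end{theorem}

\begin{remark}
Since $\rho(1,1)<3/4$, no algorithm that is subquadratic in $n$ attains the single-task greedy ratio $1-(1-1/k)^k$ for all budgets. In this sense the factor $n^2$ in Theorem~\ref{thm:det}(b) is necessary. We do not have a closed form for $\rho(l,r)$, and we leave open whether deterministic subquadratic algorithms can approach it.
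\end{remark}

\section{Numerical Comparison of the Guarantees}

Table~\ref{tab} evaluates the worst-case bounds when $80\%$ of the solution is shared, a split used in the experiments of \cite{amh}. The entries are values of the proved formulas; we report no experiments.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$(k,l)$ & Deterministic \cite{amh} & Randomized \cite{amh} & Theorem~\ref{thm:det}(a) & Theorem~\ref{thm:det}(b)\\
\midrule
$(5,4)$ & $0.53$ & vacuous & $0.6340$ & $0.6835$\\
$(20,16)$ & $0.53$ & vacuous & $0.6322$ & $0.6439$\\
$(500,400)$ & $0.53$ & $0.289$ & $0.6321$ & $0.6325$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios, rounded down. The first three methods use $O(kmn)$ queries.}\label{tab}
\end{table}

\section*{Broader Impact}
This work is theoretical. It strengthens the guarantees available to systems that personalize a small part of a precomputed selection. The objective is a sum over tasks, so the guarantees concern average quality and do not protect each individual user.

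\begin{thebibliography}{99}
\bibitem{maml} C.~Finn, P.~Abbeel, and S.~Levine, ``Model-agnostic meta-learning for fast adaptation of deep networks,'' in \emph{ICML}, 2017.
\bibitem{amh} A.~Adibi, A.~Mokhtari, and H.~Hassani, ``Submodular meta-learning,'' in \emph{NeurIPS}, 2020. arXiv:2007.05852.
\bibitem{nwf} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Mathematical Programming}, vol.~14, 1978.
\bibitem{ty} S.~Tang and J.~Yuan, ``Adaptive submodular meta-learning,'' arXiv:2012.06070.
\bibitem{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM Journal on Computing}, vol.~40, 2011.
\bibitem{fw} Y.~Filmus and J.~Ward, ``Monotone submodular maximization over a matroid via non-oblivious local search,'' \emph{SIAM Journal on Computing}, vol.~43, 2014.
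\bibitem{poisson} A.~Ganz Rozenman, A.~Kulik, R.~Schwartz, and M.~Singh, ``A Poisson process for submodular maximization,'' arXiv:2605.03071.
\bibitem{bf} N.~Buchbinder and M.~Feldman, ``Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint,'' in \emph{FOCS}, 2024. arXiv:2408.03583.
\bibitem{terao} T.~Terao, ``Nearly-linear query algorithm for submodular maximization subject to a matroid constraint,'' arXiv:2611.05021.
\bibitem{szz} X.~Sun, J.~Zhang, and Z.~Zhang, ``Simple deterministic approximation for submodular multiple knapsack problem,'' arXiv:2003.11450.
\bibitem{nw} G.~L. Nemhauser and L.~A. Wolsey, ``Best algorithms for approximating the maximum of a submodular set function,'' \emph{Mathematics of Operations Research}, vol.~3, 1978.
\bibitem{vondrak} J.~Vondr\'ak, ``Symmetry and approximability of submodular maximization problems,'' \emph{SIAM Journal on Computing}, vol.~42, 2013.
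\bibitem{chen} S.~Chen, Y.~Gao, K.~Lin, X.~Sun, and J.~Zhang, ``The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints,'' arXiv:2612.50790.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\end{thebibliography}

\newpage
\begin{center}\LARGE Supplementary Material\end{center}

\section{Proof of Proposition~\ref{prop:trap}}

The set $U$ is fixed during a step. We first show that for \emph{every} choice of $p,q,\alpha,\beta$,
\begin{equation}\label{eq:gap}
\OPT-\Phi(p,\alpha;q,\beta)\le l\,X(q,\beta)+r\,Y(p,\alpha).
\end{equation}
Let $R=U\cup p^\alpha\cup q^\beta$. Monotonicity and submodularity give
\[
\OPT-F(R)\le\sum_{o\in O_1\cup O_2}F(o\mid R)\le\sum_{o\in O_1}F(o\mid U\cup q^\beta)+\sum_{o\in O_2}F(o\mid U\cup p^\alpha),
\]
and \eqref{eq:gap} follows by taking expectations.

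Next, by independence,
\[
\Phi(p,\alpha;q,\beta)=\E F(U\cup q^\beta)+\alpha\,\E F(p\mid U\cup q^\beta)\le\E F(U\cup q^\beta)+\alpha X(q,\beta),
\]
with equality when $p$ is the best item for $(q,\beta)$. So replacing $p$ by the best item and raising its weight by $l\delta$ gains at least $l\delta X(q,\beta)$. In the same way, replacing $q$ by the best column and raising its weight by $r\delta$ gains at least $r\delta Y(p,\alpha)$. Let $\Phi_0$ be the value before the step. Applying these two facts in both orders gives
\begin{align*}
\Phi(p_1,\alpha';q_2,\beta')&\ge\Phi_0+l\delta\,X(q,\beta)+r\delta\,Y(p_1,\alpha'),\\
\Phi(p_2,\alpha';q_1,\beta')&\ge\Phi_0+r\delta\,Y(p,\alpha)+l\delta\,X(q_1,\beta').
\end{align*}
The new value is at least the average of the left-hand sides. Regrouping the terms,
\[
G-G'\ge\frac\delta2\bigl[lX(q,\beta)+rY(p,\alpha)\bigr]+\frac\delta2\bigl[lX(q_1,\beta')+rY(p_1,\alpha')\bigr].
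\]
By \eqref{eq:gap}, the first bracket is at least $G$, and the second is at least $\OPT-\Phi(p_1,\alpha';q_1,\beta')$. Since $q_2$ is the best column for $(p_1,\alpha')$,
\[
\Phi(p_1,\alpha';q_1,\beta')\le\Phi(p_1,\alpha';q_2,\beta')\le\OPT-G'.
\]
Thus the second bracket is at least $G'$, which proves the inequality.

All four maximizers and the final comparison are determined by the values $f_i(U[i])$ and $f_i(U[i]\cup J\cup\{v\})$, where $v\in V$ and $J$ is one of $\emptyset$, $\{p\}$, $\{p_1\}$, $\{q(i)\}$, $\{q_1(i)\}$. These are at most $m(5n+1)$ queries. \qed

\section{Proof of Proposition~\ref{prop:look}}

The step computes $n$ best columns, so it uses $O(mn^2)$ queries. Its output maximizes $\Phi(\cdot,\alpha';\cdot,\beta')$ over all item--column pairs. We compare it with a random pair.

Let $(P,Z_1)$ equal $(\{p\},\emptyset)$ with probability $\alpha$, equal $(\emptyset,\{o\})$ with probability $\delta$ for each $o\in O_1$, and equal $(\emptyset,\emptyset)$ with the remaining probability $1-\alpha'$. Independently, define $(Q,Z_2)$ in the same way from $q$, $\beta$ and $O_2$. Put $R=U\cup P\cup Q$, so that $\E F(R)=\OPT-G$.

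The sets $P\cup Z_1$ and $Q\cup Z_2$ are independent. They are singletons with probabilities $\alpha'$ and $\beta'$, and are empty otherwise. Hence $\E F(R\cup Z_1\cup Z_2)$ is an average of values $\Phi(\cdot,\alpha';\cdot,\beta')$, and it is at most $\OPT-G'$.

Since $Z_1\ne\emptyset$ forces $P=\emptyset$, and $Z_2\ne\emptyset$ forces $Q=\emptyset$, we have
\begin{align*}
\E F(Z_1\mid R)&=\delta\sum_{o\in O_1}\E F(o\mid U\cup Q)\ge\delta\,\E F(O_1\mid R),\\
\E F(Z_2\mid R\cup Z_1)&=\delta\sum_{o\in O_2}\E F(o\mid U\cup P\cup Z_1)\ge\delta\,\E F(O_2\mid R\cup O_1).
\end{align*}
The inequalities use submodularity together with $U\cup Q\subseteq R$ and $U\cup P\cup Z_1\subseteq R\cup O_1$. Adding the two lines gives $G-G'\ge\delta\,\E F(O_1\cup O_2\mid R)\ge\delta G$. \qed

\section{Proof of Theorem~\ref{thm:det}}

The two grids have $\gcd(l,r)=\gcd(k,l)$ common points in $(0,1]$. So there are $N=k-\gcd(k,l)<k$ steps, and the query bounds follow from Propositions~\ref{prop:trap} and~\ref{prop:look}.

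No multiple of $1/l$ or $1/r$ lies strictly between $t_{j-1}$ and $t_j$. By induction on $j$, it follows that $\alpha',\beta'\le1$ in step $j$, that after this step the algorithm has made $\lfloor lt_j\rfloor$ item commitments and $\lfloor rt_j\rfloor$ column commitments, and that $\alpha$ and $\beta$ are then the fractional parts of $lt_j$ and $rt_j$. At the end, therefore, the solution is feasible, $\alpha=\beta=0$, and $\Phi=F(U)=\sum_if_i(\Str\cup S_i)$.

Committing an object of weight one does not change $\Phi$, and the initial gap is at most $\OPT$. Put $\delta_j=t_j-t_{j-1}$, so that $\sum_j\delta_j=1$. By Proposition~\ref{prop:trap} and the convexity of $\artanh$ on $[0,1)$, the final gap with trapezoid steps is at most $\OPT$ times
\[
\prod_{j=1}^N\frac{2-\delta_j}{2+\delta_j}=\exp\Bigl(-2\sum_{j=1}^N\artanh\frac{\delta_j}2\Bigr)\le\exp\Bigl(-2N\artanh\frac1{2N}\Bigr)=\Bigl(\frac{2N-1}{2N+1}\Bigr)^N.
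\]
The bound $\artanh z\ge z+z^3/3$ completes part (a).

With look-ahead steps, Proposition~\ref{prop:look} and the AM--GM inequality give the factor $\prod_j(1-\delta_j)\le(1-1/N)^N$. The last expression is strictly increasing in $N$, which proves part (b). \qed

\section{Proof of Corollary~\ref{cor:test}}

For $f=f_i$, the expression \eqref{eq:replay} differs by a constant from the objective that defines the $i$-th entry of the best column for $(\bar p_b,\bar\alpha_b)$, provided that $v_1,\dots,v_{b-1}$ are the $i$-th entries of the earlier committed columns. Ties are broken in the same way, so induction on $b$ gives $\pi(f_i)=\Str\cup S_i$.

A replay rule is determined by the sequence of $l$ committed items and the $r$ pairs $(\bar p_b,\bar\alpha_b)$. Each $\bar\alpha_b$ is one of the two weights $\alpha,\alpha'$ of its step, and these depend only on $l$ and $r$. Thus $\pi$ lies in a family of at most $n^l(2n)^r\le(2n)^k$ rules that is fixed before the data are drawn.

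Let $\xi=\sqrt{(k\ln(2n)+\ln(2/\gamma))/(2m)}$. By Hoeffding's inequality, the empirical mean of a fixed rule exceeds its true mean by more than $\xi$ with probability at most $e^{-2m\xi^2}$. The same inequality, applied to a shared set that attains $\OPT_{\mathcal P}$, shows that $\OPT/m<\OPT_{\mathcal P}-\xi$ with probability at most $e^{-2m\xi^2}$. With probability at least $1-\gamma$, none of these at most $2(2n)^k$ events occurs. In that case Theorem~\ref{thm:det} gives
\[
\E_f\,f(\pi(f))\ge\kappa\,\OPT/m-\xi\ge\kappa\,\OPT_{\mathcal P}-2\xi,
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:rand}}\label{sec:rand}

We start by turning a nearly balanced function into a profile.

\begin{lemma}\label{lem:repair}
Let $D>k$ be an integer and let $\psi\in\mathcal C_D$. Let $\eta(\psi)$ be the largest of the numbers $|I^1_{ab}(\psi)|$ and $|I^2_{ab}(\psi)|$ with $a+b<D$. Then
\[
\rho(l,r)\le\val(\psi)+4kD\,\eta(\psi)+\frac k{D-1}.
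\]
\end{lemma}

\begin{proof}
Write $\eta=\eta(\psi)$. For all $a+b<D$, replace the value at $(a,b,1,0)$ by $\psi(a+1,b,0,0)$ and the value at $(a,b,0,1)$ by $\psi(a,b+1,0,0)$. The resulting function $\psi_1$ is nonnegative, has zero imbalances, and is within $\eta$ of $\psi$. So its first differences are at least $-2\eta$ and its second differences are at most $4\eta$.

With $h=a+b+c+d$, define on $\Omega_D$
\[
\psi_2=\psi_1+2\eta\,h(2D-h)+\frac h{D-1}.
\]
On $\Omega_D$, every first difference of $h(2D-h)$ is at least $1$ and every second difference equals $-2$. Hence $\psi_2$ is admissible. Its imbalances vanish because the added terms depend only on $h$. Also, $\psi_2\ge1$ at $(0,0,l,r)$ and wherever $h\ge D-1$.

Let $\psi_3=\min\{1,\psi_2\}$ on $\Omega_D$ and $\psi_3=1$ elsewhere. Composition with the nondecreasing concave map $z\mapsto\min\{1,z\}$ preserves admissibility on $\Omega_D$. A first or second difference based at a point with $h\le D-2$ involves only points of $\Omega_D$. One based at a point with $h\ge D-1$ is zero. Thus $\psi_3$ is a profile. At the points $(k-b,b,0,0)$ we have $\psi_1=\psi$ and $h=k$, which gives the stated bound.
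\end{proof}

\noindent\textbf{The weights.} With $D$ and $\Lambda$ as in the algorithm, Lemma~\ref{lem:repair} gives
\begin{equation}\label{eq:lp}
\min_{\psi\in\mathcal C_D}\bigl(\val(\psi)+\Lambda\,\eta(\psi)\bigr)\ge\rho(l,r)-\varepsilon/2.
\end{equation}
The minimum is also at most $\rho(l,r)$, since every profile restricts to a point of $\mathcal C_D$ with $\eta=0$. So this linear program computes $\rho(l,r)$ to within $\varepsilon/2$.

The objective in \eqref{eq:lp} is the maximum of $\sum_b\omega_b\,\psi(k-b,b,0,0)+\langle\lambda,I(\psi)\rangle$ over probability vectors $\omega$ and over $\|\lambda\|_1\le\Lambda$, where $I(\psi)$ is the vector of imbalances. This expression is bilinear in $\psi$ and $(\omega,\lambda)$. By the minimax theorem, one pair $(\omega,\lambda)$ achieves the bound for all $\psi\in\mathcal C_D$, and the dual linear program finds it. This proves \eqref{eq:cert}.

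\medskip\noindent\textbf{The function defined by a run.} Order $\Str^*$ and each $S_i^*$ uniformly at random, independently of one another and of the algorithm. Let $C_i(c,d)$ be the union of the first $c$ items of $\Str^*$ and the first $d$ items of $S_i^*$. Define on $\Omega_D$
\[
\psi(a,b,c,d)=\frac1{T\cdot\OPT}\sum_{t=1}^T\sum_{i=1}^m\E\,f_i\bigl(R_i^t(a,b)\cup C_i(c,d)\bigr).
\]
We check that $\psi\in\mathcal C_D$. It is nonnegative and monotone, and $\psi(0,0,l,r)=1$. Its mixed second differences are nonpositive by submodularity. For the pure difference in $a$, let $S=R_i^t(a,b)\cup C_i(c,d)$. Submodularity and exchangeability of the samples give
\[
\E f_i(p_{a+2}\mid S\cup\{p_{a+1}\})\le\E f_i(p_{a+2}\mid S)=\E f_i(p_{a+1}\mid S).
\]
The other three sequences are also exchangeable, so the same argument applies to $b$, $c$ and $d$. Finally, $r\ge1$ implies $\sum_if_i(\emptyset)+M\le\OPT$. Since $f_i(S)\le f_i(\emptyset)+DM_i$ for $|S|\le D$, we get $\psi\le D+1$.

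\medskip\noindent\textbf{Imbalance as regret.} Conditional on the earlier rounds, $p_{a+1}$ and $q_{i,b+1}$ have laws $\mu_0^t$ and $\mu_i^t$ and are independent of $R_i^t(a,b)$. The definitions of the payoffs therefore give
\begin{align*}
\sum_{a+b<D}\lambda^1_{ab}I^1_{ab}(\psi)&=\frac1{T\cdot\OPT}\,\E\sum_{t=1}^T\Bigl(\frac1l\sum_{o\in\Str^*}u_0^t(o)-\langle\mu_0^t,u_0^t\rangle\Bigr),\\
\sum_{a+b<D}\lambda^2_{ab}I^2_{ab}(\psi)&=\frac1{T\cdot\OPT}\sum_{i=1}^m\E\sum_{t=1}^T\Bigl(\frac1r\sum_{o\in S_i^*}u_i^t(o)-\langle\mu_i^t,u_i^t\rangle\Bigr).
\end{align*}
Every marginal gain of an item for $f_i$ lies in $[0,M_i]$, so the payoffs lie in the stated ranges. By \eqref{eq:hedge} and $M\le\OPT$, the two lines sum to at most
\[
\frac{2\Lambda M}{\OPT}\sqrt{\frac{2\ln n}T}\le\frac\varepsilon2.
\]
Now \eqref{eq:cert} yields $\val(\psi)\ge\rho(l,r)-\varepsilon$.

For each $b$, the number $\OPT\cdot\psi(k-b,b,0,0)$ is the expected average value of the $T$ solutions recorded with that $b$. All recorded solutions are feasible and the best one is returned, so the expected output value is at least $\val(\psi)\OPT$. Each round makes $O(D^2mn)$ queries, and $TD^2=O((k/\varepsilon)^6\log n)$. \qed

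\section{Proof of Theorem~\ref{thm:hard}}

Choose a profile $\psi$ with $\val(\psi)\le\rho(l,r)+\varepsilon/4$, and an integer $D_0$ such that $\psi=1$ whenever $a+b+c+d\ge D_0$. Let $\nu=\lfloor n/(m+1)\rfloor$, which is at least $k$ for large $n$. Fix disjoint sets $A,B_1,\dots,B_m\subseteq V$ of size $\nu$. Choose $A^*\subseteq A$ of size $l$ and $B_i^*\subseteq B_i$ of size $r$, uniformly and independently. Define
\begin{align*}
f_i(S)&=\psi\bigl(|S\cap(A\setminus A^*)|,\ |S\cap(B_i\setminus B_i^*)|,\ |S\cap A^*|,\ |S\cap B_i^*|\bigr),\\
f_i^0(S)&=\psi\bigl(|S\cap A|,\ |S\cap B_i|,\ 0,\ 0\bigr).
\end{align*}
These functions are monotone and submodular because $\psi$ is admissible. The solution $A^*,\{B_i^*\}$ shows that the instance $(f_i)$ has $\OPT=m$.

Fix $i$ and $S$. If $|S\cap(A\cup B_i)|\ge D_0$, then $f_i(S)=f_i^0(S)=1$. If $S$ contains at most one element of $A^*\cup B_i^*$, then $f_i(S)=f_i^0(S)$ because the imbalances vanish. Two given elements both lie in $A^*\cup B_i^*$ with probability at most $(k/\nu)^2$. Therefore
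\begin{equation}\label{eq:hide}
\Pr\bigl[f_i(S)\ne f_i^0(S)\bigr]\le(D_0k/\nu)^2.
\end{equation}

Next consider any feasible solution. The set $\Str$ meets at most $l$ of the sets $B_i$. For every other task, $\Str\cup S_i$ has some number $b\le r$ of elements in $B_i$ and at most $k-b$ elements in $A$. Hence
\begin{equation}\label{eq:null}
\sum_{i=1}^mf_i^0(\Str\cup S_i)\le m\val(\psi)+l\le\bigl(\rho(l,r)+3\varepsilon/4\bigr)m.
\end{equation}

Fix the random bits of the algorithm and run it on $(f_i^0)$. Its queries and its $m$ output sets $\Str\cup S_i$ do not depend on the hidden sets. By \eqref{eq:hide}, the two instances agree on all of them except with probability at most $(c_0n^2+m)(D_0k/\nu)^2$. This is below $\varepsilon/4$ when $c_0$ is small and $n$ is large. When they agree, the run on $(f_i)$ is identical and its value is bounded by \eqref{eq:null}. Otherwise its value is at most $m$. Averaging over the random bits and the hidden sets gives an expected value below $(\rho(l,r)+\varepsilon)m$. Some fixed choice of the hidden sets satisfies the same bound. \qed

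\section{Proof of Proposition~\ref{prop:rho}}

The bound on $\rho(1,1)$ is proved in Section~\ref{sec:counter}. For the general upper bound, take
\[
\psi(a,b,c,d)=1-\Bigl(1-\frac1k\Bigr)^{a+b}\Bigl(1-\frac{c+d}k\Bigr).
\]
This function is admissible, has zero imbalances, equals $1$ at $(0,0,l,r)$, and has $\val(\psi)=1-(1-1/k)^k$. Apply Lemma~\ref{lem:repair} and let $D\to\infty$.

For the lower bound, fix a profile $\psi$. We follow its gap along a binomial path from $(0,0)$ to $(l,r)$. We show that the differential inequality that yields $1-1/e$ has total slack of order at least $1/k$.

\medskip\noindent\textbf{Discrete inequalities.} Define functions of $(a,b)$ by
\[
G=1-\psi(a,b,0,0),\quad H=1-\psi(a,b,l,0),\quad K=1-\psi(a,b,0,r),\quad L=G-H-K.
\]
Each of $G,H,K$ is nonnegative and nonincreasing, with nonnegative second differences. Since $\psi(a,b,l,r)=1$, the mixed differences in $(c,d)$ give $L\ge0$. Let $\partial_1,\partial_2$ denote forward differences, and put $x=-\partial_1G$ and $y=-\partial_2G$. Both are nonincreasing. Because the imbalances vanish, $x=\psi(a,b,1,0)-\psi(a,b,0,0)$ and $y=\psi(a,b,0,1)-\psi(a,b,0,0)$. Concavity in $c$ and in $d$ then gives
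\begin{equation}\label{eq:disc}
lx\ge G-H\ge K,\qquad ry\ge G-K\ge H,\qquad lx+ry-G\ge L.
\end{equation}
We use only these properties of $G,H,K$, and they are invariant under positive scaling. If $G(0,0)=0$, then $\val(\psi)=1$. Otherwise we divide by $G(0,0)\le1$, which can only increase $G(l,r)$. So assume $G(0,0)=1$. It suffices to show that $G(l,r)\le1/e-1/(1000k)$.

\medskip\noindent\textbf{Smoothing.} For a function $Z(a,b)$, let $\hat Z(s,u)$ be its mean under independent $a\sim\mathrm{Bin}(l,s)$ and $b\sim\mathrm{Bin}(r,u)$. This is a polynomial, and we denote its partial derivatives by subscripts. The first derivatives of $\hat G,\hat H,\hat K$ are nonpositive and their second derivatives are nonnegative.

From now on everything is evaluated at $s=u=t\in(0,1)$, and $\E$ denotes the corresponding mean. Write $\E_1$ for the mean with $l$ replaced by $l-1$, and $\E_2$ for the mean with $r$ replaced by $r-1$. Conditioning on one trial gives
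\begin{equation}\label{eq:bern}
\E Z-\E_1Z=t\,\E_1\partial_1Z=\frac tl\hat Z_s,\qquad\E Z-\E_2Z=t\,\E_2\partial_2Z=\frac tr\hat Z_u.
\end{equation}
Let $g(t)=\hat G(t,t)$, so that $g(0)=1$ and $g(1)=G(l,r)$. Define the slack
\[
\sigma(t)=-g'(t)-g(t)=l\,\E_1x+r\,\E_2y-\E G,\qquad\Sigma=\int_0^1\sigma(t)\,dt.
\]
Since $\E_1x\ge\E x$ and $\E_2y\ge\E y$, the last inequality in \eqref{eq:disc} gives
\begin{equation}\label{eq:s1}
\sigma\ge\hat L\ge0.
\end{equation}
Solving the differential equation for $g$ gives $e^{-t}-g(t)=\int_0^te^{\tau-t}\sigma(\tau)\,d\tau$. Hence
\begin{equation}\label{eq:ode}
0\le e^{-t}-g(t)\le\Sigma,\qquad g(1)\le(1-\Sigma)/e.
\end{equation}

\medskip\noindent\textbf{Derivatives controlled by the slack.} By \eqref{eq:disc}, $\sigma\ge\E(G-H)+\E_2H-\E G=\E_2H-\E H$. Combining this with \eqref{eq:bern}, and arguing symmetrically for $K$, we get
\begin{equation}\label{eq:s2}
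-t\hat H_u\le r\sigma,\qquad-t\hat K_s\le l\sigma.
\end{equation}
Also by \eqref{eq:disc} and \eqref{eq:bern}, $\sigma\ge l(\E_1x-\E x)=lt\,\E_1\partial_1^2G$. For $l\ge2$, let $\E_{11}$ be the mean with $l$ replaced by $l-2$. Then $\hat G_{ss}=l(l-1)\E_{11}\partial_1^2G$. Since $\partial_1^2G\ge0$, we also have $\E_1\partial_1^2G\ge(1-t)\E_{11}\partial_1^2G$. It follows that
\begin{equation}\label{eq:s3}
t(1-t)\,\hat G_{ss}\le l\sigma.
\end{equation}
This holds for $l=1$ as well, because then $\hat G_{ss}=0$.

Let $w(t)=t^2(1-t)^2$. For $0\le a\le l$, the function $\phi(t)=t^a(1-t)^{l-a}$ satisfies
\[
\frac{\phi''}{\phi}\ge(\ln\phi)''=-\frac a{t^2}-\frac{l-a}{(1-t)^2}\ge-\frac lw.
\]
In its first variable, $\hat L$ is a nonnegative combination of such functions. So $w\hat L_{ss}\ge-l\hat L\ge-l\sigma$ by \eqref{eq:s1}. Now $\hat H_{ss}=\hat G_{ss}-\hat K_{ss}-\hat L_{ss}\le\hat G_{ss}-\hat L_{ss}$. Using \eqref{eq:s3} and $t(1-t)\le1/4$, and then symmetry, we obtain
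\begin{equation}\label{eq:s4}
w\hat H_{ss}\le\tfrac54l\sigma,\qquad w\hat K_{uu}\le\tfrac54r\sigma.
\end{equation}

\medskip\noindent\textbf{A lower bound on the slack.} Let $z(t)=\hat H+\hat K=g-\hat L$. We estimate $\int_0^1wz''$ from both sides. All second derivatives of $\hat H$ and $\hat K$ are nonnegative, so
\[
z''\le\hat H_{ss}+\hat K_{uu}+2\frac d{dt}\bigl(\hat H_u+\hat K_s\bigr).
\]
Multiply by $w$ and integrate the last term by parts. Since $w'\le2t$ and $-\hat H_u-\hat K_s\ge0$, the bounds \eqref{eq:s2} and \eqref{eq:s4} give
\[
\int_0^1wz''\le\frac54k\Sigma+2\int_0^1w'\cdot\bigl(-\hat H_u-\hat K_s\bigr)\le\frac{21}4k\Sigma.
\]
For the other direction, write $z=e^{-t}-[(e^{-t}-g)+\hat L]$. By \eqref{eq:s1} and \eqref{eq:ode}, the bracket is nonnegative and has integral at most $2\Sigma$. Both $w$ and $w'$ vanish at $0$ and $1$, and $w''\le2$. Integrating by parts twice,
\[
\int_0^1wz''\ge\int_0^1w(t)e^{-t}\,dt-4\Sigma\ge\frac{e^{-1/2}}{30}-4\Sigma\ge\frac1{50}-4\Sigma.
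\]
The middle step is Jensen's inequality for the density $30w$, whose mean is $1/2$.

As $k\ge2$, the two estimates give $\frac{29}4k\Sigma\ge\frac1{50}$, so $\Sigma\ge1/(363k)$. Since $363e<1000$, \eqref{eq:ode} yields $G(l,r)\le1/e-1/(1000k)$. \qed

\section{Counter-example to the Single-Task Greedy Ratio}\label{sec:counter}

Let $l=r=1$. Define $\Gamma:\Z_{\ge0}^2\to\Z_{\ge0}$ by the following table, with $\Gamma=0$ at all other points:
\[
\begin{array}{c|ccc}
\Gamma(a,b)&a=0&a=1&a=2\\\hline
b=0&7&4&2\\
b=1&3&2&1
\end{array}
\]
Every row and column, extended by zeros, is nonincreasing and convex. One also checks at each of the six entries that
\begin{equation}\label{eq:gamma}
\Gamma(a+1,b)+\Gamma(a,b+1)\le\Gamma(a,b),
\end{equation}
and elsewhere both sides are zero. In particular, the mixed differences of $\Gamma$ are nonnegative.

Put $\psi(a,b,1,1)=1$, and $\psi(a,b,c,d)=1-\Gamma(a+c,b+d)/7$ for $(c,d)\ne(1,1)$. This function is monotone, has zero imbalances, and equals $1$ outside a finite set. Its second differences in $(a,b)$ are nonpositive by the properties of $\Gamma$, and its mixed difference in $(c,d)$ is nonpositive by \eqref{eq:gamma}. The first difference in $c$ is $(\Gamma(a,b)-\Gamma(a+1,b))/7$ when $d=0$ and $\Gamma(a,b+1)/7$ when $d=1$. Both are nonincreasing in $a$ and $b$, and the same reasoning applies to the first difference in $d$. So $\psi$ is a profile, and
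\[
\rho(1,1)\le\val(\psi)=1-\frac{\min\{\Gamma(2,0),\Gamma(1,1)\}}7=\frac57.
\]
This completes the proof of Proposition~\ref{prop:rho}. \qed

\end{document}
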